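\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathsf{S}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Common Random Numbers Make the Cost of Smooth Noise\\ Additive in Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The noise in Bayesian optimization often comes from a seed, such as a validation batch, that can be reused at several inputs. Standard regret theory treats evaluations as independent, and the noise then multiplies the complexity of the kernel. We show that reuse can make the two costs add. Suppose that the objective has RKHS norm at most $B$ and that every noise path has norm at most $\sigma\le B$ in the same space. For every kernel bounded by one on a finite domain, a policy that is not told the noise law has regret $\tilde O(\sigma D\sqrt T+R_T^0+B)$. Here $D\le2$ is the diameter of the domain in the kernel metric, $R_T^0$ is the noise-free minimax regret of deterministic policies, and logarithms of $T$ and of the domain size are hidden. No deterministic policy avoids either of the first two terms. For the Mat\'ern-$\nu$ kernel on $[0,1]^d$ this gives the optimal rate $\tilde O(\sqrt T+T^{1-\nu/d})$, and the regret drops to $O(\log^6T)$ if $\nu\ge2$ and the objective falls quadratically away from its maximizer. For $N$ inputs and Gaussian noise with any covariance, we identify the coefficient of $\sqrt T$ up to logarithms. Finally, for Mat\'ern objectives we determine the exponent of the minimax simple regret when the noise has any given mean-square smoothness and each seed may be used at most $m$ times.
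\end{abstract}

\section{Introduction}
Bayesian optimization (BO) uses a limited number of noisy evaluations to look for
\begin{equation}
x^*\in\arg\max_{x\in\X}f(x).
\end{equation}
What matters about a candidate $x$ is how it compares with the incumbent $x^+$. \citet{zhou2023} built their corrected expected improvement on this observation. They score $x$ through the posterior law of $f(x)-f(x^+)$, in which the uncertainty shared by the two points cancels, and they close by asking for a better account of the observation noise. Their main application suggests where to look. Each compressed network is scored there on a freshly drawn batch of 20 to 50 images, and this draw is what makes the score noisy. If one batch were used at both $x$ and $x^+$, the cancellation would act on the noise as well. This device is known as \emph{common random numbers} (CRN).

The standard regret theory of BO does not cover it. With independent noise, the minimax cumulative regret is $\sqrt{T\gamma_T}$ up to logarithms, where $\gamma_T$ is the maximum information gain \citep{li2022,ma2026}. For the Mat\'ern-$\nu$ kernel this is $T^{(\nu+d)/(2\nu+d)}$. We ask how much of that cost remains when seeds can be reused and every evaluation is still charged.

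\begin{enumerate}
\item \emph{Every kernel} (Theorem~\ref{thm:main}). Suppose the noise paths have norm at most $\sigma\le B$ in the reproducing kernel Hilbert space (RKHS) of the objective. On a finite domain of kernel diameter $D$, the minimax regret of deterministic policies is the noise-free minimax regret \emph{plus} $\sigma D\sqrt T$, up to logarithmic factors and an additive $\tilde O(B)$. The information gain no longer multiplies $\sqrt T$.
\item \emph{Every noise covariance} (Theorem~\ref{thm:cov}). Take $N$ inputs and Gaussian noise, with means and variances bounded by one, and let $T\ge7N$. The minimax regret lies between $\sigma_*\sqrt T/6$ and $\tilde O(\sigma_*\sqrt T+N^{3/2})$, where $\sigma_*$ is an explicit nuclear norm built from the covariance. The upper bound needs no knowledge of the covariance.
\item \emph{Standard kernels} (Theorem~\ref{thm:kernels}). Under the assumption in item 1, the minimax regret for the Mat\'ern-$\nu$ kernel on $[0,1]^d$ is $\tilde\Theta(\sqrt T+T^{1-\nu/d})$. If $\nu\ge2$ and $f$ falls quadratically away from $x^*$, the same policy has polylogarithmic regret in every fixed dimension. No concavity is needed.
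\item \emph{Rough noise and limited reuse} (Theorem~\ref{thm:rough}). For Mat\'ern objectives, noise of mean-square smoothness $\beta$ and at most $m$ evaluations per seed, reuse removes exactly $2\min\{\beta,m-1\}$ dimensions from the exponent of the simple regret, until the noise-free rate or $T^{-1/2}$ is reached.
\end{enumerate}

\section{Related work}
For independent noise, \citet{srinivas2010} bounded regret through $\gamma_T$, and phased elimination attains $\tilde O(\sqrt{T\gamma_T})$ \citep{li2022}. Nearly matching lower bounds are due to \citet{scarlett2017} for the usual kernels and to \citet{ma2026} for general ones. \citet{wang2025} study how the incumbent affects the regret of expected improvement. Sharper bounds are available for noise-free evaluations and for time-varying variances \citep{bull2011,iwazaki2025,zhao2026}. \citet{ezer2026} consider linear bandits with a random parameter, observed through one evaluation per draw. None of these works reuses a noise realization.

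CRN is classical in simulation \citep{nelson1995}. \citet{xie2016} and \citet{pearce2022} brought it into BO through the knowledge gradient. Our feedback model is that of the latter paper; as far as we know, no regret rates have been given for it. For finitely many arms, \citet{saad2023} adapt to the variances of pairwise differences. In convex optimization, evaluating one random function at two points is known to improve the rates, and gives logarithmic regret under strong convexity \citep{agarwal2010,duchi2015}.

The closest technique is the multilevel Monte Carlo method for parametric integrals \citep{heinrich1999,giles2015}. We use its telescoping sum. For classical smoothness classes it already yields the estimation rate $T^{-\min\{1/2,\nu/d\}}$, and the upper bound of Theorem~\ref{thm:rough} adapts it. Greedily chosen control variates appear in \citet{boyaval2010}, and optimal allocation among correlated models in \citet{schaden2020}. Lemma~\ref{lem:width} is a form of the known comparison between greedy selection and Kolmogorov widths \citep{devore2013}. The interplay of determinants, nuclear norms and enclosing ellipsoids is familiar from discrepancy theory and privacy \citep{nikolov2013}. Our lower bound in Theorem~\ref{thm:cov} follows \citet{ma2026} in deriving hard functions from the optimality conditions of a design problem.

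The new step is to \emph{learn} the multilevel hierarchy from a pilot sample. We show that the uncertainty left by the pilot costs only the noise-free regret, up to logarithms, whatever the kernel. To our knowledge, the resulting additive law, the characterization by $\sigma_*$, and the exact dependence on $m$ are new.

\section{Bayesian optimization with reusable seeds}
\subsection{Modelling the noise}
Let $F_1,F_2,\dots$ be independent copies of a random function $F$ with $\E F(x)=f(x)$. At step $t$ a policy chooses an input $x_t$ and a seed $s_t$, new or old, and observes
\begin{equation}
y_t=F_{s_t}(x_t).
\end{equation}
Seeds are numbered in order of first use. The regret of a point $x$ is $f(x^*)-f(x)$. The cumulative regret $R_T$ is the sum of the regrets of $x_1,\dots,x_T$, where $T\ge2$, and the simple regret is the regret of a final recommendation.

Let $k$ be a kernel with $k(x,x)\le1$, RKHS norm $\|\cdot\|_k$ and features $\phi(x)=k(x,\cdot)$. For $W\subseteq\X$ put $D(W)=\max_{x,x'\in W}\|\phi(x)-\phi(x')\|_k$, and let $D=D(\X)$.

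\begin{assumption}\label{ass}
$\|f\|_k\le B$, and $\|F-f\|_k\le\sigma\le B$ almost surely.
\end{assumption}

Our policy knows $k$ and $B$, but neither $\sigma$ nor the law of $F$. The noise variance may depend on $x$. We write $\Sigma=\E[(F-f)\otimes(F-f)]$ for the covariance operator on the RKHS. Until Section~\ref{sec:app}, $\X$ is finite, $C$ denotes absolute constants unless stated otherwise, and $\tilde O$ hides only absolute constants and powers of $\log(T|\X|)$.

\subsection{Greedy interpolation}
Let $q$ be any kernel on a finite set $W$. Its \emph{greedy sequence} $z_1,z_2,\dots$ takes $z_j$ to maximize the posterior variance of $\mathcal{GP}(0,q)$ given exact values at $z_1,\dots,z_{j-1}$. We call this maximum $p_j(q)^2$. Ties are broken by a fixed order, and points may repeat once the variance vanishes. Then
\begin{equation}\label{eq:det}
p_1(q)\ge p_2(q)\ge\cdots,\qquad \prod_{j\le r}p_j(q)^2=\det[q(z_i,z_j)]_{i,j\le r}.
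\end{equation}
When $q$ is the restriction of $k$ to $W$ we simply write $p_j$, and we set
\begin{equation}
\Gamma_n(W)=\sum_{j\le n}p_j,\qquad \Gamma_n=\max_{W\subseteq\X}\Gamma_n(W).
\end{equation}
Finally, $R_T^0$ is the minimax cumulative regret of deterministic policies over $\|f\|_k\le B$ when there is no noise.

\section{Multilevel corrected improvement}
\subsection{Derivation of the policy}
For a function $g$ write $g^+=g-g(x^+)$, so that $f^+$ is the improvement over the incumbent. Subtracting $F(x^+)$ removes the noise that $x$ shares with one point. We go further and remove the noise that $x$ shares with $2,4,8,\dots$ anchor points. Corrections that use more anchors cost more per seed, but they have smaller variance and so need fewer seeds.

The anchors must suit the noise. Choosing them from $k$ alone, as a classical multilevel scheme would, gains nothing for the identity kernel, because interpolation then predicts nothing at unseen points. We therefore begin each phase by learning an upper bound on $\Sigma$.

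Fix $\delta\in(0,1)$. Let $\lambda$ be the least odd integer above $C\log(2T|\X|/\delta)$, for a large enough $C$. The policy keeps an active set $W$, initially $\X$, and an incumbent $x^+\in W$. It runs phases $L=1,2,\dots$ until $T$ evaluations have been made. In phase $L$, put $n=2^L$.

\paragraph{Step 1: pilot.}
Let $z_1,z_2,\dots$ be the greedy sequence of $k$ on $W$. For $0\le b\le L$, let $I_b$ be the orthogonal projection onto the span of $\{\phi(z_j):j<2^b\}$. Thus $I_bg$ is the kernel interpolant of $g$ at $2^b-1$ points, and
\begin{equation}\label{eq:power}
\|(1-I_b)\phi(x)\|_k\le p_{2^b}\qquad(x\in W).
\end{equation}
For each $b<L$, draw $\lambda n2^{-b}$ pairs $(F,F')$ of new seeds and evaluate both members at all $z_j$ with $j<2^{b+1}$. This determines $\theta=I_{b+1}(F-F')/\sqrt2$. Let $\hat\Sigma_b$ be the average of $\theta\otimes\theta$ over these pairs. Define
\[
\eta_b=B^22^b/n,\qquad A_b=2\hat\Sigma_b+\eta_bI_{b+1},\qquad P_b=I_{b+1}-I_b\qquad(b<L),
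\]
and let $\eta_L=B^2$, $A_L=\eta_L\cdot1$ and $P_L=1-I_L$. The \emph{banded envelope} is
\begin{equation}
A=(L+1)\sum_{b=0}^LP_bA_bP_b .
\end{equation}
If $p_{2^{b+1}}=0$ for some $b<L$, then $A=A_b$, for the first such $b$, is a second candidate, the \emph{direct envelope}. In that case we use whichever gives the smaller $V$ in \eqref{eq:V}.

\paragraph{Step 2: anchors.}
Put $\psi(x)=\phi(x)-\phi(x^+)$ and form the incumbent-corrected kernel
\[
q(x,x')=\ip{\psi(x)}{A\psi(x')}
\]
on $W$. Let $a_1,a_2,\dots$ be its greedy sequence. For $0\le\ell\le L$ set
\[
\Pi_\ell g(x)=\sum_{j<2^\ell}c_{\ell j}(x)\,g^+(a_j),
\]
where the $c_{\ell j}(x)$ are noise-free posterior mean weights of $\mathcal{GP}(0,q)$ for these anchors. In particular $\Pi_0=0$. Let $\Pi_{L+1}g=(I_Lg)^+$, and put
\begin{equation}\label{eq:V}
V=\max\Big\{\max_{\ell\le L}2^\ell p_{2^\ell}(q)^2,\ 4B^2np_n^2\Big\},\qquad w=5\sqrt{(L+1)V/n}.
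\end{equation}

\paragraph{Step 3: estimate.}
For each $0\le\ell\le L$, average $(\Pi_{\ell+1}-\Pi_\ell)F$ over $n2^{-\ell}$ new seeds, and add these $L+1$ averages. Do this $\lambda$ times independently, and let $\hat f^+$ be the pointwise median.

\paragraph{Step 4: update.}
Make a maximizer of $\hat f^+$ the new incumbent. Keep in $W$ only the points with $\hat f^+(x)\ge\max_W\hat f^+-2w$.

\medskip
All evaluations lie in $W$. Each $b$ in Step 1 uses between $2\lambda n$ and $4\lambda n$ of them, and a seed at level $\ell$ of Step 3 needs at most $2^{\ell+1}$. Hence
\begin{equation}\label{eq:length}
2\lambda nL\le\text{length of phase }L\le8\lambda nL .
\end{equation}
The policy uses no internal randomness, and its arithmetic cost is polynomial in $T$ and $|\X|$.

\subsection{Termination criterion}
The width $w$ is computed from the data. By Lemma~\ref{lem:phase} below, $2w$ bounds the regret of the new incumbent. A user with tolerance $\kappa$ may therefore stop after the first phase with $2w\le\kappa$. Under Assumption~\ref{ass}, the probability of stopping at a point of regret above $\kappa$ is at most $\delta$.

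\subsection{Theoretical properties}
\subsubsection{Auxiliary definitions and lemmas}
\begin{definition}
For a kernel $q$ on $W$, let $\Sn(q)$ be the largest value of $r^{-1/2}\tr G^{1/2}$ over all $r\le n$ and all Gram matrices $G=[q(x_i,x_j)]_{i,j\le r}$ of points of $W$.
\end{definition}

\begin{lemma}\label{lem:S}
\begin{enumerate}
\item[(i)] $r\,p_r(q)^2\le\Sn(q)^2$ for all $r\le n$.
\item[(ii)] $\Sn$ is monotone in the semidefinite order, $\Sn(cq)=\sqrt c\,\Sn(q)$, and $\Sn(q+q')\le\Sn(q)+\Sn(q')$.
\item[(iii)] If $q(x,x')=\ip{v(x)}{Mv(x')}$ with $M\succeq0$ and $\|v(x)\|\le\rho$, then $\Sn(q)\le\rho\sqrt{\tr M}$.
\item[(iv)] If $q(x,x)\le\rho^2$ and all Gram matrices of size at most $n$ have rank at most $j$, then $\Sn(q)\le\rho\sqrt j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the Gram matrix $G$ of the first $r$ greedy points, \eqref{eq:det} and the AM--GM inequality give $p_r(q)\le(\det G^{1/2})^{1/r}\le r^{-1}\tr G^{1/2}$. This is (i). Monotonicity and scaling follow from those of the eigenvalues. Next, $\tr G^{1/2}$ is the nuclear norm of any $U$ with $G=U^*U$. Stacking factors of $q$ and $q'$ gives a factor of $q+q'$, so the triangle inequality gives subadditivity. For (iii), let $U$ have columns $v(x_i)$. The nuclear norm of $M^{1/2}U$ is at most $\|M^{1/2}\|_{\rm F}\|U\|_{\rm F}\le\sqrt{\tr M}\,\rho\sqrt r$. For (iv), use $\tr G^{1/2}\le\sqrt{j\tr G}$.
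\end{proof}

\begin{lemma}\label{lem:pilot}
Let $\Sigma_b=I_{b+1}\Sigma I_{b+1}$. Under Assumption~\ref{ass}, conditionally on the earlier phases, with probability at least $1-2nLe^{-\lambda/20}$,
\begin{equation}\label{eq:pilot}
\Sigma_b\preceq A_b\preceq3\Sigma_b+2\eta_bI_{b+1}\qquad\text{for all }b<L.
\end{equation}
On this event either envelope satisfies $\ip v{\Sigma v}\le\ip v{Av}$ for all $v$ in the span of $\phi(W)$.
\end{lemma}
\begin{proof}
Work in the range of $I_{b+1}$, whose dimension is below $n$. We have $\E[\theta\otimes\theta]=\Sigma_b$ and $\|\theta\|_k^2\le2\sigma^2$. The vectors $(\Sigma_b+\eta_b)^{-1/2}\theta$ therefore have squared norm at most $\rho=2n2^{-b}$, and there are $\lambda\rho/2$ of them. Their centered outer products have norm and matrix variance at most $\rho$. The matrix Bernstein inequality \citep{tropp2012} gives
\[
\pm(\hat\Sigma_b-\Sigma_b)\preceq\tfrac12(\Sigma_b+\eta_b)
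\]
except with probability $2n\exp\big(-\frac{\lambda\rho/16}{\rho+\rho/6}\big)\le2ne^{-\lambda/20}$. This rearranges to \eqref{eq:pilot}.

The $P_b$ sum to the identity, so Cauchy--Schwarz gives $\Sigma\preceq(L+1)\sum_bP_b\Sigma P_b$. Together with \eqref{eq:pilot} and $\Sigma\preceq A_L$, this proves the last claim for the banded envelope. For the direct envelope, the span of $\phi(W)$ is the range of $I_{b+1}$, and \eqref{eq:pilot} applies as it stands.
\end{proof}

The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:width}
Let $\alpha,H>0$, and let $j_0\ge1$ and $r\ge2j_0$ be integers. Suppose that for each $j_0\le j\le r$ all of $\phi(W)$ lies within $Hj^{-\alpha}$ of some subspace of dimension at most $j$. Then $p_r\le C_{\alpha,j_0}H^{1-(2j_0-1)/r}r^{-\alpha}$.
\end{lemma}

\begin{lemma}\label{lem:KL}
Let the noise of seed $s$ be $\ip{u(x)}{Z_s}$, where the $Z_s$ are independent standard Gaussian vectors. Suppose that $g$ agrees with a function $\ip{u(\cdot)}\theta$ on each set of inputs that a policy may query with one seed. Let $\theta_s$ be the shortest such $\theta$ for the inputs actually queried with seed $s$. Then the laws of the history under the objectives $0$ and $g$ satisfy
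\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_g)=\tfrac12\E_0\sum_s\|\theta_s\|^2 .
\]
\end{lemma}

\subsubsection{Upper bound for the simple regret}
\begin{lemma}\label{lem:phase}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, the following hold in every completed phase. The inequalities \eqref{eq:pilot} are satisfied, $x^*$ survives, the new incumbent has regret at most $2w$, and every surviving point has regret at most $4w$. Moreover, with $W$ the active set at the start of the phase,
\begin{equation}\label{eq:w}
w\le C\Big(\frac{\sigma D(W)L^{3/2}}{\sqrt n}+\frac{BL\,\Gamma_n(W)}n\Big).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Validity of the width.} Condition on the past and on a pilot satisfying \eqref{eq:pilot}, and fix $x\in W$. For $\ell\le L$,
\[
F^+(x)-\Pi_\ell F(x)=\ip Fv,\qquad v=\psi(x)-\sum_{j<2^\ell}c_{\ell j}(x)\psi(a_j).
\]
By Lemma~\ref{lem:pilot} its variance is at most $\ip v{Av}$. This is the posterior variance of $\mathcal{GP}(0,q)$ at $x$, so it is at most $p_{2^\ell}(q)^2\le V2^{-\ell}$.

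At the last level the residual is $\ip F{(1-I_L)\psi(x)}$. By \eqref{eq:power}, both its absolute mean and its standard deviation are at most $2Bp_n\le\sqrt{V/n}$.

It follows that $(\Pi_{\ell+1}-\Pi_\ell)F(x)$ has variance at most $4V2^{-\ell}$ for all $\ell\le L$. One repetition of Step 3 therefore has variance at most $4(L+1)V/n$. Its mean is $\Pi_{L+1}f(x)$, which is within $\sqrt{V/n}$ of $f^+(x)$. By Chebyshev's inequality the repetition is within $w$ of $f^+(x)$ with probability at least $3/4$. By Hoeffding's inequality the median fails with probability at most $e^{-\lambda/8}$.

A completed phase has $n\le T$. A union bound over such phases and over $x$ shows that, with probability at least $1-\delta$, we always have \eqref{eq:pilot} and $|\hat f^+-f^+|\le w$ on $W$. The claims about Step 4 follow by induction on $L$.

\emph{Size of the width.} It suffices to treat the banded envelope. Its kernel is
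\[
q=(L+1)\Big(2\hat q+\sum_{b=0}^L\eta_bk_b\Big),\qquad k_b(x,x')=\ip{P_b\psi(x)}{P_b\psi(x')},
\]
where $\hat q(x,x')=\ip{\psi(x)}{M\psi(x')}$ and $M=\sum_{b<L}P_b\hat\Sigma_bP_b$. Since $\tr M\le2L\sigma^2$, Lemma~\ref{lem:S}(iii) gives $\Sn(2\hat q)\le2\sigma\sqrt L\,D(W)$.

By \eqref{eq:power}, $\|P_b\psi(x)\|_k\le2p_{2^b}$. Gram matrices of $k_b$ of size at most $n$ have rank at most $2^b$, including for $b=L$. So Lemma~\ref{lem:S}(iv) and the monotonicity of $p_j$ give
\begin{equation}\label{eq:key}
\sum_{b=0}^L\Sn(\eta_bk_b)\le\frac{2B}{\sqrt n}\sum_{b=0}^L2^bp_{2^b}\le\frac{4B\,\Gamma_n(W)}{\sqrt n}.
\end{equation}
Also $2B\sqrt n\,p_n\le2B\Gamma_n(W)/\sqrt n$. Lemma~\ref{lem:S}(i) and (ii) now yield
\[
\sqrt V\le\sqrt{L+1}\,\big(2\sigma\sqrt L\,D(W)+4B\Gamma_n(W)/\sqrt n\big),
\]
which proves \eqref{eq:w}.
\end{proof}

Inequality \eqref{eq:key} is the source of additivity. Band $b$ has at most $2^b$ directions, and the pilot can afford about $n2^{-b}$ seeds for it. What it leaves unknown there contributes $B2^bp_{2^b}/n$ to the width, up to logarithms, and these terms sum to a noise-free quantity.

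\subsubsection{Bounding the cumulative regret for every kernel}
\begin{theorem}\label{thm:main}
Let $\X$ be finite, let $k$ be any kernel with $k(x,x)\le1$, and let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, the policy has
\[
R_T\le C\sigma D\sqrt{\lambda T}\log^2T+CB\,\Gamma_T\,\lambda\log^3T .
\]
\item[(b)] $B\Gamma_T\le C(R_T^0+B)\log T$. Hence $\delta=1/T$ gives $\E R_T=\tilde O(\sigma D\sqrt T+R_T^0+B)$.
\item[(c)] Every policy has worst-case expected regret at least $\sigma D\sqrt T/32$. Every deterministic policy has worst-case regret at least $R_T^0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Every point has regret at most $2B\max_x\|\phi(x)\|_k\le2B\Gamma_T$, so phase 1 costs at most $CB\Gamma_T\lambda$. By \eqref{eq:length} and Lemma~\ref{lem:phase}, phase $L+1$ costs at most
\[
C\big(\sigma D\lambda L^{5/2}2^{L/2}+B\Gamma_T\lambda L^2\big).
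\]
It begins only if phase $L$ was completed, which requires $2\lambda L2^L\le T$. Sum over these $L$. The first term grows geometrically, and there are at most $\log_2T$ terms.

(b) Take a deterministic noise-free policy with worst-case regret at most $R_T^0+B$. Let $x_1,\dots,x_j$, with $j\le T$, be its first queries on $f=0$. For any $x$, let $v$ be the component of $\phi(x)$ orthogonal to $\phi(x_1),\dots,\phi(x_j)$. If $v\ne0$, the objective $Bv/\|v\|_k$ vanishes at these queries and equals $B\|v\|_k$ at $x$. The policy makes the same $j$ queries on this objective, so $jB\|v\|_k\le R_T^0+B$.

Lemma~\ref{lem:width} thus applies to every $W$, with $\alpha=j_0=1$ and $H=1+R_T^0/B$. It gives $p_r\le CH/r$ for $2\le r\le T$, and $p_1\le1$. Summing proves (b).

(c) The second claim holds because $F=f$ is allowed. For the first, choose $g$ with $\|g\|_k=1$ and $\max g-\min g=D$. Let $F=\xi\sigma g/2$, where $\xi\in\{-1,1\}$ has mean $\eta$ or $-\eta$ and $\eta=1/(4\sqrt T)$. At any point the two regrets add up to $\eta\sigma D/2$. The policy sees at most $T$ seeds, so the two laws of its history have divergence at most $3\eta^2T$ and total variation distance at most $1/2$. The two expected cumulative regrets therefore add up to at least $T\eta\sigma D/4$.
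\end{proof}

\subsubsection{Bounding the cumulative regret for every noise covariance}
The parameter $\sigma$ depends on the kernel. We now identify the noise level that is intrinsic to the problem. Write the covariance of $F(x)$ and $F(x')$ as $\ip{u(x)}{u(x')}$ with $u(x)\in\mathbb R^N$, where $N=|\X|$.

\begin{definition}
For a probability distribution $\pi$ on $\X$, let $M_\pi$ be the covariance matrix of $u(z)$ when $z\sim\pi$. The \emph{intrinsic noise level} is $\sigma_*=\max_\pi\tr M_\pi^{1/2}$.
\end{definition}

If $K_\varepsilon$ is the noise covariance matrix and $J=\operatorname{diag}(\pi)-\pi\pi^\top$, then $\tr M_\pi^{1/2}=\tr(J^{1/2}K_\varepsilon J^{1/2})^{1/2}$. So $\sigma_*$ depends only on $K_\varepsilon$ and is monotone in it. It vanishes when the noise is a common offset, and it is of order $\sqrt N$ for independent noise of unit variance.

\begin{theorem}\label{thm:cov}
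\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass}, with probability at least $1-\delta$, the policy has
\[
R_T\le C\sigma_*\sqrt{\lambda T}\log T+CBN\lambda\log^3T .
\]
\item[(b)] Let the noise be Gaussian with any covariance whose diagonal is at most one, and let $\|f\|_\infty\le1$. Run the policy with the identity kernel, $B^2=2N\log(2NT^2)$ and $\delta=1/T$. Then $\E R_T=\tilde O(\sigma_*\sqrt T+N^{3/2})$.
\item[(c)] For each such covariance and each $T\ge7N$, every policy has $\E R_T\ge\sigma_*\sqrt T/6$ for some $f$ with $\|f\|_\infty\le1$. This includes randomized policies that know the covariance.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $q_\varepsilon$ be the kernel with features $u(x)-u(x^+)$. Taking $\pi$ uniform on two points shows that $\|u(x)-u(x')\|\le2\sigma_*$ for all $x,x'$. Given $x_1,\dots,x_r$, let $\bar u$ be the mean of the $u(x_i)$. The matrix with columns $(u(x_i)-u(x^+))/\sqrt r$ is the sum of a centered matrix of nuclear norm at most $\sigma_*$ and a rank-one matrix of norm $\|\bar u-u(x^+)\|$. Hence $\Sn(q_\varepsilon)\le3\sigma_*$.

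If $n>N$, then $p_n=0$ and the direct envelope exists, with $2^b\le N$. By \eqref{eq:pilot} its kernel is at most $3q_\varepsilon+2\eta_b\ip{\psi(\cdot)}{\psi(\cdot)}$. Lemma~\ref{lem:S} gives $\sqrt V\le C(\sigma_*+BN/\sqrt n)$. So the points that survive phase $L$ have regret at most
\[
C\sqrt L\,(\sigma_*/\sqrt n+BN/n).
\]
For $n\le N$ this holds trivially, because no regret exceeds $2B$. Sum over phases as in Theorem~\ref{thm:main}(a).

(b) Replace a noise path by zero whenever its maximum modulus exceeds $B/\sqrt N$. By symmetry the mean remains zero, and the covariance can only decrease. Assumption~\ref{ass} now holds. The replacement affects one of the first $T$ seeds with probability at most $1/T$, so (a) applies.

(c) Assume $\sigma_*>0$. Let $\pi$ attain the maximum, and put $M=M_\pi$, $\bar u=\E_\pi u(z)$ and $v(x)=u(x)-\bar u$. Passing to $(1-\epsilon)\pi+\epsilon\delta_x$ replaces $M$ by $(1-\epsilon)(M+\epsilon v(x)v(x)^\top)$. If $v(x)$ were outside the range of $M$, a new eigenvalue of order $\epsilon$ would raise the objective by order $\sqrt\epsilon$. So $v(x)$ lies in that range, and we take inverses there. Differentiating at $\epsilon=0$ gives
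\[
v(x)^\top M^{-1/2}v(x)\le\sigma_*\qquad\text{for all }x .
\]
The left side has $\pi$-average $\sigma_*$, so equality holds on the support of $\pi$.

For $z$ in the support, define
\[
a=\frac1{2\sqrt T},\qquad o_z=M^{-1/2}v(z),\qquad f_z(x)=a\ip{o_z}{u(x)},\qquad g_z(x)=a\ip{o_z}{v(x)}.
\]
Then $\E_\pi o_z=0$ and $\E_\pi o_zo_z^\top\preceq1$. The functions $f_z$ and $g_z$ differ by a constant, and Cauchy--Schwarz gives $|g_z|\le a\sigma_*=g_z(z)$. Thus the regret of $x$ under $f_z$ is $a\sigma_*-g_z(x)$.

Let $Q_s$ project onto the span of the vectors $u(x_t)$ queried with seed $s$. By Lemma~\ref{lem:KL},
\[
\E_\pi\mathrm{KL}(\mathbb P_0\|\mathbb P_{f_z})=\frac{a^2}2\E_0\sum_s\E_\pi\|Q_so_z\|^2\le\frac{a^2}2\E_0\sum_s\operatorname{rank}Q_s\le\frac18 .
\]
By Pinsker's inequality the average total variation distance is at most $1/4$. Since $\E_\pi g_z=0$, we get $\E_\pi\E_{f_z}g_z(x_t)\le a\sigma_*/2$. The $\pi$-average of $\E_{f_z}R_T$ is therefore at least $\sigma_*\sqrt T/4$.

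It remains to bound $f_z$. As $\E_\pi\ip{o_z}{\bar u}^2\le1$, the points with $|\ip{o_z}{\bar u}|>4$ have mass at most $1/16$. Always $R_T\le\sigma_*\sqrt T$, so some other $z$ has $\E_{f_z}R_T\ge3\sigma_*\sqrt T/16$. For that $z$, $\|f_z\|_\infty\le a(\sigma_*+4)\le1$, because $\sigma_*\le\sqrt{N\tr M}\le\sqrt N$ and $T\ge7N$.
\end{proof}

\section{Applications}\label{sec:app}
From now on $\X=[0,1]^d$, and constants may depend on all fixed parameters of the problem. The Mat\'ern-$\nu$ kernel has spectral density of order $(1+|\omega|)^{-2\nu-d}$. The following standard fact, proved in Appendix~\ref{app:lemmas}, uses only the upper bound. It therefore also holds for smoother Mat\'ern kernels and for the squared exponential kernel.

\begin{lemma}\label{lem:approx}
Let $k$ be stationary with spectral density at most $C(1+|\omega|)^{-2\nu-d}$, and let $Q$ be a cube of side $\rho\le1$. Every $g$ in the RKHS is uniformly within $C\rho^\nu\|g\|_k$ of a polynomial of degree at most $\nu$ on $Q$. For every $j\ge j_0=(\lfloor\nu\rfloor+1)^d$, the set $\phi(Q)$ lies within $C\rho^\nu j^{-\nu/d}$ of a subspace of dimension at most $j$.
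\end{lemma}

\subsection{Standard kernels}
The feature maps of these kernels are H\"older continuous. Hence some grid with $T^{O(1)}$ points contains a point of regret at most $1/T$ for every admissible $f$. We run the policy on this grid with $\delta=1/T$, so that $\lambda=O(\log T)$.

\begin{theorem}\label{thm:kernels}
Let Assumption~\ref{ass} hold on $[0,1]^d$, with $B$ and $\sigma>0$ fixed.
\begin{enumerate}
\item[(a)] For the Mat\'ern-$\nu$ kernel, $\E R_T=\tilde O(\sqrt T+T^{1-\nu/d})$. Every policy, randomized or not, has worst-case expected regret $\Omega(\sqrt T+T^{1-\nu/d})$. For the squared exponential kernel, $\E R_T=O(\sqrt T\log^{5/2}T)$.
\item[(b)] Let $k$ be squared exponential, or Mat\'ern with $\nu\ge2$. If $f(x^*)-f(x)\ge c_0|x-x^*|^2$ for all $x$ and some $c_0>0$, then $\E R_T=O(\log^6T)$. The policy is not told $c_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Lemmas~\ref{lem:width} and~\ref{lem:approx} give $p_r\le Cr^{-\nu/d}$ on every $W$. So $\Gamma_T=\tilde O(1+T^{1-\nu/d})$, and $\Gamma_T=O(1)$ for the squared exponential kernel. Apply Theorem~\ref{thm:main}(a). The lower bound $\sqrt T$ is proved as in Theorem~\ref{thm:main}(c). The lower bound $T^{1-\nu/d}$ holds already without noise; see Appendix~\ref{app:lower}.

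(b) Work on the event of Lemma~\ref{lem:phase}. Let $\epsilon_L$ be the largest regret in $W$ at the start of phase $L$, and put $u_L=1+n\epsilon_L$. Then $W$ lies in a cube of side $\rho$ with $1/n\le\rho^2\le\min\{1,Cu_L/n\}$. The feature map is Lipschitz, so $D(W)\le C\rho$.

Apply Lemma~\ref{lem:approx} with $\nu=2$, and then Lemma~\ref{lem:width} with $H=C\rho^2$ and $\alpha=\min\{2/d,1/2\}$. Since $H\ge2^{-L}$, this gives $p_r\le C\rho^2r^{-\alpha}$ for $r\ge\max\{L,2j_0\}$. Hence $\Gamma_n(W)\le CL+C\rho^2n^{1-\alpha}$. Now $\epsilon_{L+1}\le4w+1/T$ and \eqref{eq:w} yield
\[
u_{L+1}\le C\big(L^{3/2}\sqrt{u_L}+L^2+L2^{-\alpha L}u_L\big).
\]
Once $L$ exceeds a constant, the right side is at most $u_L/2+CL^3$. Thus $u_L=O(L^3)$. By \eqref{eq:length}, phase $L$ costs $O(\lambda L^4)$, and there are $O(\log T)$ phases.
\end{proof}

With independent noise, regret of order $\sqrt T$ is unavoidable even for strongly concave quadratics \citep{shamir2013}. Part (b) is where subtracting the incumbent matters: it produces the factor $D(W)$ in \eqref{eq:w}, which shrinks with the active set.

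\subsection{Model compression: rough noise and limited reuse}
The top-1 error used by \citet{zhou2023} is discontinuous on each fixed batch, so Assumption~\ref{ass} fails for a Mat\'ern kernel. One may also be able to use a seed only a few times. The next result covers both restrictions. Write $\nabla_hg(x)=g(x+h)-g(x)$.

\begin{definition}
The noise is \emph{$\beta$-smooth} if $\nabla_h^jF(x)$ has standard deviation at most $2^j|h|^{\min\{j,\beta\}}$ for every integer $j\ge0$ and every axis-parallel $h\ne0$ with $x,x+jh\in\X$.
\end{definition}

It suffices to check $j\le\lceil\beta\rceil$. The definition does not require continuous paths.

\begin{theorem}\label{thm:rough}
Let $k$ be Mat\'ern-$\nu$ on $[0,1]^d$, and let $\beta>0$ and $m\in\{1,2,\dots,\infty\}$. Put
\[
\bar\beta=\min\{\beta,m-1\},\qquad \chi=\max\Big\{2,\ \frac d\nu,\ 2+\frac{d-2\bar\beta}\nu\Big\}.
\]
Consider all objectives with $\|f\|_k\le B$, all $\beta$-smooth noise laws, and possibly randomized policies that know these parameters and use each seed at most $m$ times. The minimax expected simple regret is $\tilde\Theta(T^{-1/\chi})$. If $\bar\beta\le1$, the minimax expected cumulative regret is $\tilde\Theta(T^{1-1/\chi})$.
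\end{theorem}

The proof is in Appendix~\ref{app:rough}. The case $m=1$ recovers the classical exponent. Paired evaluations remove at most two dimensions, however smooth the noise is. This is why the policy above uses more anchors than the incumbent alone.

As an illustration, take $\nu=5/2$ and $d=3$, the dimension of the smallest compression task of \citet{zhou2023}. Suppose that a step $h$ changes the correctness of the prediction on a random image with probability $O(|h|)$. The noise is then $\frac12$-smooth up to scale, and the minimax cumulative regret falls from $T^{11/16}$ with fresh batches to $T^{9/14}$ with pairs. For $\beta\ge1$, pairs give $T^{7/12}$. Under Assumption~\ref{ass}, unrestricted reuse gives $T^{1/2}$. These rates are up to logarithms.

\section{Discussion and Conclusions}
\citet{zhou2023} argued that covariance with the incumbent should not be discarded. Applied to the noise, and extended from one anchor to a hierarchy, this principle changes the minimax rates of BO. When the noise is as smooth as the objective, a learner pays once for searching the domain and once for averaging the noise, and the two costs add.

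Our policy is an elimination method, and we prove nothing about expected improvement itself. For a general kernel, the noise-free term is shown to be necessary only for deterministic policies; for Mat\'ern kernels it is necessary for all policies. Assumption~\ref{ass} excludes an additional independent measurement error. The exponent of the cumulative regret in Theorem~\ref{thm:rough} is not determined here when $\bar\beta>1$. Finally, we have not optimized the logarithmic factors or run experiments, so the gains at small budgets remain to be measured.

\appendix
\section{Supplements for Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Let $\mu_1\ge\dots\ge\mu_r$ be the eigenvalues of the Gram matrix of the first $r$ greedy points. Then $\mu_1\le r$. The Eckart--Young theorem gives $\sum_{i>j}\mu_i\le rH^2j^{-2\alpha}$ for $j_0\le j\le r$. Taking $j=\lfloor i/2\rfloor$ yields $\mu_i\le CrH^2i^{-1-2\alpha}$ for $i\ge2j_0$. For $i<2j_0$ we have $\mu_i\le Cr\,i^{-1-2\alpha}$. Here $C$ depends on $\alpha$ and $j_0$. By \eqref{eq:det},
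\[
p_r^{2r}\le\prod_i\mu_i\le(Cr)^rH^{2(r-2j_0+1)}(r!)^{-1-2\alpha},
\]
and $r!\ge(r/e)^r$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:KL}]
For each seed, orthonormalize the vectors $u(x_t)$ in the order in which they are queried. Suppose a new vector lies in the span of the earlier ones. Since $g$ has an interpolant on the enlarged set, the answer is the same linear combination of earlier answers under both objectives.

Otherwise the query supplies a new unit vector $e$, and its answer is equivalent to observing $\ip e{Z_s}$ under $0$ or $\ip e{Z_s+\theta}$ under $g$. The shift $\ip e\theta$ is the same for every interpolant $\theta$ of the inputs queried so far with this seed. Given the history, $\ip e{Z_s}$ is standard Gaussian. The chain rule therefore adds $\frac12\ip e\theta^2$ to the divergence. For seed $s$ these terms sum to $\frac12\|\theta_s\|^2$.
\end{proof}

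\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Let $S$ be the spectral density. Write $g(x)=\int e^{i\omega\cdot x}\tilde g(\omega)S(\omega)\,d\omega$ with $\int|\tilde g|^2S=\|g\|_k^2$, and split the integral at $|\omega|=1/\rho$. By Cauchy--Schwarz the high-frequency part is at most $C\rho^\nu\|g\|_k$. Likewise, the derivatives of order $r=\lfloor\nu\rfloor+1$ of the low-frequency part are at most $C\rho^{\nu-r}\|g\|_k$. Taylor's theorem gives the first claim.

It follows that tensor polynomial interpolation on a regular grid of $j_0$ nodes in $Q$ has error at most $C\rho^\nu\|g\|_k$. By duality, $\phi(Q)$ lies within $C\rho^\nu$ of the span of the features of these nodes. Apply this to each of $\lfloor(j/j_0)^{1/d}\rfloor^d$ equal subcubes.
\end{proof}

\section{Proof of Theorem~\ref{thm:rough}}\label{app:rough}

\subsection{Upper bounds}
Fix an accuracy $\epsilon$ and an integer $M$ with $2^{-M\nu}\asymp\epsilon$. We use the median of means, which estimates a mean of variance $v$ to within $\epsilon'$, with failure probability $\delta'$, from $C(1+v/\epsilon'^2)\log(2/\delta')$ samples. All failure probabilities are taken to be small enough inverse powers of $T$.

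\paragraph{Simple regret.}
By Lemma~\ref{lem:approx} and local polynomial interpolation, it suffices to estimate $f$ to within $C\epsilon$ on a regular grid of mesh $\asymp2^{-M}$. If $m=1$, direct estimation takes $\tilde O(2^{Md}\epsilon^{-2})=\tilde O(\epsilon^{-\chi})$ evaluations.

Otherwise let $r=\lceil\bar\beta\rceil$, so that $1\le r\le m-1$. Let $J_l$ be the operator that, on each dyadic interval $[a,a+2^{-l})$, interpolates by a polynomial of degree below $r$ at the points $a+i2^{-l}/r$, $0\le i<r$. These operators are uniformly bounded in the maximum norm, and $J_{l+1}J_l=J_l$. Refining one coordinate at a time gives
\[
J_M^{\otimes d}=J_0^{\otimes d}+\sum_{l<M}\sum_{i=1}^dJ_{l+1}^{\otimes(i-1)}\otimes J_{l+1}(1-J_l)\otimes J_l^{\otimes(d-i)} .
\]
Applied to $F$, the first term uses $O(1)$ values, each of variance at most one. The term $(l,i)$ is a bounded interpolant of $O(2^{ld})$ coefficients. Each coefficient is a value of $(1-J_l)F$, with $J_l$ acting in coordinate $i$.

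Such a coefficient needs at most $r+1\le m$ evaluations. These lie in an axis-parallel progression of $2r$ points with step $2^{-l-1}/r$. The coefficient vanishes on polynomials of degree below $r$, so it is a bounded combination of $r$th differences along that progression. Its standard deviation is therefore $O(2^{-l\bar\beta})$.

Estimate the mean of every coefficient to within $\epsilon/M$, each from its own seeds. This gives $J_M^{\otimes d}f$, and hence $f$ on the finest grid, to within $C\epsilon$. The number of evaluations is
\begin{equation}\label{eq:count}
\tilde O\Big(\sum_{l\le M}2^{ld}\big(1+2^{-2l\bar\beta}\epsilon^{-2}\big)\Big)=\tilde O(\epsilon^{-\chi}).
\end{equation}
Choosing $\epsilon$ to fit the budget and recommending a maximizer of the estimate gives simple regret $\tilde O(T^{-1/\chi})$.

\paragraph{Cumulative regret when $\bar\beta\le1$.}
Work on the finite grid of Section~\ref{sec:app}, and let $W$ be any subset of it. For each dyadic cube $Q$ of level $M$ that meets $W$, restrict the polynomials of degree at most $\nu$ to $W\cap Q$. Choose interpolation nodes in $W\cap Q$ that maximize the absolute Vandermonde determinant of this restricted space. By Cramer's rule the Lagrange functions are bounded by one on $W\cap Q$. By Lemma~\ref{lem:approx}, estimating $f$ to within $C\epsilon$ at the nodes then estimates it to within $C\epsilon$ on $W$.

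If $m=1$, estimate the node values directly. Otherwise choose a representative in $W$ for every dyadic cube of level at most $M$ that meets $W$. The value at a node is the value at the root representative plus $M+1$ differences along its chain of representatives. Level $l$ has $O(2^{ld})$ such differences. Each uses two evaluations per seed and has standard deviation $O(2^{-l\bar\beta})$, as one sees by changing one coordinate at a time. So \eqref{eq:count} again suffices, with all evaluations in $W$.

Now halve $\epsilon$ from phase to phase, and discard the points whose estimate is more than $C\epsilon$ below the largest estimate. The phase with accuracy $\epsilon$ has regret $O(\epsilon+1/T)$ per evaluation. For $\epsilon_0=T^{-1/\chi}$, the total is $\tilde O(\epsilon_0^{1-\chi})+O(\epsilon_0T)=\tilde O(T^{1-1/\chi})$.

\subsection{Lower bounds}\label{app:lower}
It suffices to bound the simple regret, because a policy can recommend one of its queries at random. We use the usual family of disjoint bumps \citep{bull2011,scarlett2017}.

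Split $\X$ into $K=\rho^{-d}\ge12$ cubes of side $\rho$. Let $\varphi_i$ be a rescaled copy of a fixed smooth nonnegative bump of height one, supported in the interior of cube $i$. Scaling the Fourier transform gives $\|\varphi_i\|_k\le C\rho^{-\nu}$. So $f_i=\epsilon\varphi_i$ is admissible for $\epsilon\le c\rho^\nu$.

Fix a noise law and a policy, and let $T_i$ count the queries in the support of $\varphi_i$. By Markov's inequality there is an $i$ such that, under $f=0$, we have $\E_0T_i\le3T/K$ and the recommendation lies in that support with probability at most $3/K\le1/4$. If $\mathbb P_0$ and $\mathbb P_{f_i}$ are within $1/4$ in total variation, the expected simple regret under $f_i$ is at least $\epsilon/2$.

\emph{No noise.} The total variation distance is at most $\mathbb P_0(T_i\ge1)\le3T/K$. Taking $K\ge12T$ of order $T$ gives the lower bound $cT^{-\nu/d}$.

\emph{The case $\bar\beta=\beta$.} Use the noise $c\rho^\beta\sum_jZ_j\varphi_j$, with independent standard Gaussian $Z_j$. For $r\le\lceil\beta\rceil$, its $r$th differences have standard deviation at most $Cc\rho^\beta\min\{1,|h|/\rho\}^r$. It is thus $\beta$-smooth for small $c$. In Lemma~\ref{lem:KL}, $\theta_s=0$ unless seed $s$ is queried in the support of $\varphi_i$, and always $\|\theta_s\|\le C\epsilon\rho^{-\bar\beta}$.

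\emph{The case $\bar\beta=m-1$.} Let the noise be a polynomial of degree at most $m-1$ with independent $\mathcal N(0,c^2)$ coefficients. It is $\beta$-smooth for small $c$. We use Kergin interpolation \citep{kergin1980,micchelli1980}: for any points $x_1,\dots,x_m$ and any $g\in C^{m-1}$, the polynomial
\[
x\mapsto\sum_{j=0}^{m-1}\int_{\Delta_j}g^{(j)}\Big(x_1+\sum_{l=1}^jt_l(x_{l+1}-x_1)\Big)[x-x_1,\dots,x-x_j]\,dt
\]
agrees with $g$ at these points. Here $\Delta_j=\{t\in[0,1]^j:\sum_lt_l\le1\}$, and $g^{(j)}$ is the $j$th derivative viewed as a multilinear form. For $g=f_i$ the coefficients of this polynomial are $O(\epsilon\rho^{-(m-1)})$, however the points cluster. So again $\|\theta_s\|\le C\epsilon\rho^{-\bar\beta}$, and $\theta_s=0$ unless seed $s$ is queried in the support of $\varphi_i$.

In both cases Lemma~\ref{lem:KL} gives
\[
\mathrm{KL}(\mathbb P_0\|\mathbb P_{f_i})\le C\epsilon^2\rho^{-2\bar\beta}\,\E_0T_i\le C\epsilon^2\rho^{d-2\bar\beta}T .
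\]
By Pinsker's inequality, the minimax simple regret is at least $c\min\{\rho^\nu,\rho^{\bar\beta-d/2}T^{-1/2}\}$. A constant $\rho$ gives $cT^{-1/2}$. If $d>2\bar\beta$, then $\rho\asymp T^{-1/(2\nu+d-2\bar\beta)}$ gives $cT^{-\nu/(2\nu+d-2\bar\beta)}$. Together with the noise-free bound, these give $cT^{-1/\chi}$. \qed

\end{document}
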